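# The oracle complexity of non-bilinear convex–concave saddle-point problems over a simplex and a Euclidean ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the problem $\min_{x\in X}\max_{y\in Y}\Phi(x,y)$, where $\Phi$ is convex–concave and smooth in $x$ on $\mathbb R^n\times Y$, and $\nabla_x\Phi$ is Lipschitz continuous in $y$. Neither bilinearity nor differentiability in $y$ is assumed. One oracle call maximizes $\Phi(x,\cdot)$ minus a regularizer chosen by the method, and evaluates $\nabla_x\Phi$. The accelerated non-Euclidean HPE method of Kolossoski and Monteiro reaches duality gap $\varepsilon$ in $\tilde O(1/\varepsilon)$ calls. We prove that, in high dimension and up to logarithmic factors, the deterministic complexity is $\varepsilon^{-5/6}$ when $X$ is a Euclidean ball and $Y$ is a simplex, and $\varepsilon^{-3/4}$ when the two sets are interchanged. The second upper bound also holds for two simplices. Our method uses Euclidean proximal steps when $Y$ is a ball, and separable regularizers that vary between calls when $Y$ is a simplex. The lower bounds allow arbitrary strictly convex regularizers.

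**Keywords:** saddle-point problem; oracle complexity; lower bounds; inexact proximal method; volumetric barrier; Bregman distances

**Mathematics Subject Classification:** 90C25; 90C47; 90C60

## 1. Introduction

Let each of $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be either a Euclidean unit ball with the $\ell_2$-norm or a unit simplex with the $\ell_1$-norm. Given a convex–concave function $\Phi$, we seek an $\varepsilon$-saddle-point, i.e. a pair $(\bar x,\bar y)\in X\times Y$ such that

$$\max_{y\in Y}\Phi(\bar x,y)-\min_{x\in X}\Phi(x,\bar y)\le\varepsilon. \tag{1}$$

Kolossoski and Monteiro [9] treat this problem under a one-sided smoothness condition: $\nabla_x\Phi$ is Lipschitz continuous, with constants $L_{xx}$ in $x$ and $L_{xy}$ in $y$. Their hybrid proximal extragradient (HPE) method evaluates $\nabla_x\Phi$ and solves subproblems

$$\max_{y\in Y}\ \Phi(x,y)-\psi(y), \tag{2}$$

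where $\psi$ is a multiple of a Bregman distance. In terms of

$$a:=L_{xx}/\varepsilon,\qquad b:=L_{xy}/\varepsilon,$$

which we assume to be at least one, it performs $\tilde O(\sqrt a+b)$ such operations. This is the bound that Nesterov [15] obtained for bilinear coupling.

For two balls the bound cannot be improved [16]. For matrix games involving a simplex, however, the complexity is now known to be $\tilde\Theta(b^{2/3})$ [8,10]. The faster algorithms learn the payoff matrix, and a general $\Phi$ has no matrix to learn. It is therefore natural to ask whether $1/\varepsilon$ can be improved for general coupling, and whether general coupling is as easy as bilinear coupling.

The main goal of this paper is to answer both questions. Define

$$\mathcal N:=\begin{cases}\sqrt a+a^{1/6}b^{2/3}&\text{if $X$ is a ball and $Y$ is a simplex},\\ \sqrt a+b^{2/3}+a^{1/4}b^{1/2}&\text{if $X$ is a simplex}.\end{cases} \tag{3}$$

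Theorem 4.1 gives a deterministic method that uses $\tilde O(\mathcal N)$ oracle calls. Theorem 5.1 shows that, when exactly one of the sets is a simplex and the dimensions are large, every deterministic method needs $\tilde\Omega(\mathcal N)$ calls. For fixed Lipschitz constants, the resulting complexities are as follows, up to logarithmic factors.

| $X$ | $Y$ | Deterministic oracle complexity |
|---|---|---|
| ball | ball | $\varepsilon^{-1}$ (known) |
| ball | simplex | $\varepsilon^{-5/6}$ |
| simplex | ball | $\varepsilon^{-3/4}$ |
| simplex | simplex | at most $\varepsilon^{-3/4}$, and at least $\varepsilon^{-2/3}$ by [10] |

Thus, in both mixed geometries, general coupling is polynomially easier than the bound of [9] suggests and polynomially harder than a matrix game. The exponent also depends on which player has the simplex.

Our setting differs from that of [9] in three ways. First, we require convexity–concavity and smoothness in $x$ for all $x\in\mathbb R^n$, rather than only on $X$, and we have no composite term in $x$. Second, the method may choose $\psi$ anew in each call. Our method needs this freedom only when $Y$ is a simplex, and then $\psi$ is separable. Third, we count oracle calls only. Between calls, our method solves explicitly given convex programs exactly, and we make no claim about running time.

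The paper is organized in five further sections. Section 2 defines the problem class and presents a regularized volumetric barrier. Section 3 develops a cutting-plane scheme for strongly convex–concave problems. Section 4 places this scheme inside an accelerated proximal method and proves the upper bound. Section 5 proves the lower bound, and Section 6 lists some open questions.

### 1.1 *Previous related works*

The $O(1/\varepsilon)$ bound goes back to Nemirovski [12] and Nesterov [15]. He and Monteiro [6] obtained it with an accelerated HPE method for bilinear coupling, and [9] extended that method to general coupling and Bregman distances. Boț et al. [1] obtained the same order with a gradient step in one variable and a proximal step in the other.

Karmarkar et al. [7,8] improved on $1/\varepsilon$ for matrix games. Kornowski and Shamir [10] proved the matching deterministic lower bound, and Wu and Fang [21] proved a randomized one. We borrow two ideas from [7,8]: a bounded matrix has bounded Frobenius norm in the local norm of the entropy, and the movement of the iterates can be controlled dyadically. Podlipnova et al. [17] recently showed that nonlinear coupling can be harder than bilinear coupling for Euclidean problems with gradient oracles in both variables. Their additional term involves the smoothness constant in $y$, which plays no role under (2). To our knowledge, no $o(1/\varepsilon)$ bound with logarithmic dependence on the dimensions was available for the class studied here.

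Our barrier is a variant of those behind the inscribed ellipsoid and volumetric methods [11,19,20]. Averaging with cutting-plane multipliers follows [13], and averaging inexact gradients is the transportation idea of [2]. The outer loop is the contracting proximal method of Doikov and Nesterov [3]. Fomin and Gasnikov [4] combine cutting planes with acceleration when one block has small dimension, whereas both blocks are large here. The lower bound uses a resisting oracle [14] and an embedding into the simplex in the spirit of [5,10].

## 2. Background material

This section has two subsections. The first fixes the notation, the problem class and the oracle. The second collects the properties of the barrier used in Section 3.

### 2.1 *Basic notation and definitions*

The Euclidean norm is denoted by $|\cdot|$. The norm attached to $X$ or $Y$ is $\|\cdot\|$, its dual is $\|\cdot\|_*$, and $\|(x,y)\|^2:=\|x\|^2+\|y\|^2$. For a positive vector $p$, let $\langle u,v\rangle_p:=\sum_kp_ku_kv_k$, with associated norm $|\cdot|_p$, and let $1/p$ be the entrywise inverse. The all-ones vector is $\mathbf 1$, and $r^+:=\max\{r,0\}$. Constants in $O(\cdot)$ are absolute.

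We consider continuous functions $\Phi:\mathbb R^n\times Y\to\mathbb R$ which satisfy the following conditions with known constants:

(A.1) $\Phi(\cdot,y)$ is convex and differentiable for every $y\in Y$, and $\Phi(x,\cdot)$ is concave for every $x\in\mathbb R^n$;

(A.2) $\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y)\|_*\le L_{xx}\|x-x'\|$ for all $x,x'\in\mathbb R^n$ and $y\in Y$;

(A.3) $\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x,y')\|_*\le L_{xy}\|y-y'\|$ and $\|\nabla_x\Phi(x,y)\|_*\le G$ for all $x\in X$ and $y,y'\in Y$.

The constant $G$ enters our bounds only through logarithms.

An *oracle call* takes a point $x$ and a closed strictly convex function $\psi:\mathbb R^m\to(-\infty,\infty]$ that is finite somewhere on $Y$. It returns the solution $y$ of (2), together with $\Phi(x,y)$ and $\nabla_x\Phi(x,y)$. Taking $\psi$ to be the indicator of a point gives an ordinary evaluation. For matrix games, this oracle is equivalent, up to a constant factor, to multiplication by the matrix and its transpose.

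We attach a distance generating function $w$ to each block. For a ball, $w(u):=|u|^2$. For a simplex in $\mathbb R^d$, $w(u):=\sum_k\varphi(u_k)$, where

$$\varphi(0)=\varphi'(0)=0,\qquad \varphi''(r)=\frac2{|r|+1/d}.$$

As in [9], we write $(\mathrm dw)_u(u'):=w(u')-w(u)-\langle\nabla w(u),u'-u\rangle$. On the unit ball of $\|\cdot\|$, the function $w$ is 1-strongly convex, its gradient is $2d$-Lipschitz, and $\|\nabla w\|_*\le2\log(2+d)$. Hence, on that ball,

$$0\le w\le2\log(2+d),\qquad (\mathrm dw)_u(u')\le8\log(2+d). \tag{4}$$

For a simplex block, we say that $p$ *covers* $u$ if $p_k\ge|u_k|+1/d$ for all $k$. For a ball block, $p=\mathbf 1$ covers every $u$. In both cases,

$$(\mathrm dw)_u(u')\ge|u'-u|_{1/p}^2\quad\text{whenever $p$ covers $u$ and $u'$}. \tag{5}$$

Finally, a norm $|\cdot|_\circ$ on $\mathbb R^m$ is *admissible* if $Y$ is a ball and $|\cdot|_\circ=|\cdot|$, or if $Y$ is a simplex and $|\cdot|_\circ=|\cdot|_{1/\bar p}$ for a positive probability vector $\bar p$. By the Cauchy–Schwarz inequality, $\|\cdot\|\le|\cdot|_\circ$.

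### 2.2 *A regularized volumetric barrier*

Given nonzero vectors $F_1,\dots,F_t$ and a positive diagonal matrix $P$, define, for $\sigma\in\mathbb R^t_{++}$,

$$J(c):=\log\det\Big(I+P\sum_ic_iF_iF_i^{T}\Big),\qquad V(\sigma):=\frac12\max_{c\ge0}\Big\{J(c)-\sum_ic_i\sigma_i^2\Big\}. \tag{6}$$

When $t=0$, set $V:=0$.

**Proposition 2.1** *The following statements hold:*

(a) *$V$ is finite, nonnegative, convex and nonincreasing, and it tends to infinity when some $\sigma_i$ tends to zero. It does not decrease when $P$ increases or a vector $F_{t+1}$ is appended.*

(b) *Every subgradient of $V$ at $\sigma$ equals $-(c_i\sigma_i)_i$ for some maximizer $c$ in (6). For such $c$ and every $r\in\mathbb R^t_{++}$,*

$$J(r_1c_1,\dots,r_tc_t)\ge J(c)+\sum_ic_i\sigma_i^2\log r_i.$$

(c) *Suppose that the vectors $f_i:=P^{1/2}F_i/\sigma_i$ have norm at most $B$, where $B\ge1$, and lie within distance $1/\sqrt2$ of a subspace of dimension $k\ge1$. Then $V(\sigma)\le(k/2)\log(2B^2)$.*

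*Proof* By the Cauchy–Binet formula, the determinant in (6) is a polynomial in $c$ and the entries of $P$ with nonnegative coefficients. Hence $J$ is nondecreasing in $P$, and $u\mapsto J(c_1e^{u_1},\dots,c_te^{u_t})$ is convex and nondecreasing. Also, $J$ is concave and grows logarithmically. The maximizers in (6) therefore form a nonempty compact convex set, locally bounded in $\sigma$.

(a) The substitution $c_i=\omega_i/\sigma_i^2$ expresses $V$ as a maximum of convex functions of $\sigma$. The choice $c_i=\sigma_i^{-2}$, with the other entries zero, proves the limit. The other claims are immediate.

(b) The first claim is Danskin's theorem. Optimality gives $c_i\partial_iJ(c)=c_i\sigma_i^2$. The second claim is then the gradient inequality at $u=0$ for the convex function above.

(c) Put $\omega_i=c_i\sigma_i^2$ and $u=\sum_i\omega_i/k$. Apply Fischer's inequality to the blocks of $I+\sum_i\omega_if_if_i^T$ on the subspace and on its orthogonal complement. Bounding both determinants by means of traces gives

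$$J(c)\le k\log(1+B^2u)+ku/2.$$

Since $\log(1+B^2u)\le\log(2B^2)+u/2$, the claim follows. ■

## 3. A cutting-plane scheme for strongly convex–concave problems

This section presents a scheme which halves the distance to the solution of a strongly convex–concave problem. Section 3.1 states the scheme and its complexity. Section 3.2 proves the estimate that replaces bilinearity, and Section 3.3 completes the analysis.

In this section, $X$ and $Y$ may be translated and dilated copies of a ball or a simplex, with the norms unchanged. We let $Z:=X\times Y$ and $w(z):=w(x)+w(y)$. The problem is

$$\min_{x\in X}\max_{y\in Y}\ \Xi(x,y)+\phi(x),$$

where $\Xi$ is accessed through the oracle and $\phi$ is a known continuously differentiable function. We assume that:

(B.1) $\Xi$ is continuous and satisfies A.1–A.3 with $(\kappa_1,\kappa_2,\Gamma)$ in place of $(L_{xx},L_{xy},G)$;

(B.2) $\Xi(x,\cdot)$ is 1-strongly concave on $Y$, and $\phi$ is 1-strongly convex on $X$;

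(B.3) $0\in Z$, and the saddle-point $z^*=(x^*,y^*)$ satisfies $\|z^*\|\le1$;

(B.4) $\Gamma$ is at least an absolute constant $\Gamma_0$, and it bounds $n+m+1$, $\kappa_1^2$, $\kappa_2^2$, the diameters of $X$ and $Y$, and $\max_X|\phi|$;

(B.5) either $X$ is a simplex, or $X$ is a ball, $Y$ is a simplex and $\kappa_1\le10^{-5}$.

### 3.1 *Statement of the scheme*

Set

$$\ell:=\log\Gamma,\qquad M:=\big\lceil C_2\ell^3(1+\kappa_1+\kappa_2^{2/3})\big\rceil,\qquad\lambda:=C_1\ell^2/M. \tag{7}$$

The absolute constants $C_1$, $C_2$ and $\Gamma_0$ are chosen sufficiently large, in this order. In particular, $M\le\Gamma$.

If $Y$ is a ball, let $\omega_q(d):=|d|^2/2$. If $Y$ is a simplex and $q>0$, let $\omega_q$ be the separable Huber function defined by $\omega_q(0)=0$ and

$$\partial_k\omega_q(d)=d_k/\max\{q_k,|d_k|\}.$$

**Algorithm 1**

(0) Set $t=0$ and $q=\mathbf 1/m$. Set $p=\mathbf 1/d$ on each simplex block of dimension $d$, and $p=\mathbf 1$ on each ball block.

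(1) Let $V$ be given by (6) with $F_1,\dots,F_t$ and $P=\mathrm{Diag}(p/M,16\Gamma^2)$, and write $s=(s_1,\dots,s_t)$. Compute the solution $z$, called the *centre*, and the value $\Psi$ of

$$\min\{Mw(z)+V(s(z)):z\in Z,\ s(z)>0\}. \tag{8}$$

Compute $\alpha\in-\partial V(s(z))$ such that $z$ minimizes $Mw-\langle\alpha,s\rangle$ over $Z$. If $\Psi>16M\ell$, output $\sum_i\alpha_i\tilde z_i/\sum_i\alpha_i$ and stop.

(2) If $p$ does not cover $z$, replace each offending entry $p_k$ by $2(|z_k|+1/d)$ and go to step 1.

(3) Set $t\leftarrow t+1$, $z_t=(x_t,y_t):=z$ and $\Psi_t:=\Psi$. With one oracle call, compute

$$\tilde y_t:=\operatorname{argmax}_{y\in Y}\{\Xi(x_t,y)-\omega_q(y-y_t)/\lambda\},\qquad g_t:=\nabla_x\Xi(x_t,\tilde y_t).$$

Set $\tilde z_t:=(x_t,\tilde y_t)$, $d_t:=\tilde y_t-y_t$, $h_t:=\nabla\omega_q(d_t)/\lambda$ and $\gamma_t:=\langle h_t,d_t\rangle$. Define

$$F_t:=(g_t,-h_t,1),\qquad s_t(x,y):=\langle g_t,x_t-x\rangle+\phi(x_t)-\phi(x)+\langle h_t,y-y_t\rangle.$$

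(4) If $s_t\le0$ on $Z$, output $\tilde z_t$ and stop. Otherwise, set $\bar\theta_t:=1/(1+8\gamma_t)$, update $q_k\leftarrow q_k+\bar\theta_t\lambda h_{t,k}d_{t,k}$ for all $k$, and go to step 1.

**end**

Three remarks are useful here. First, each $s_t$ is concave and vanishes at $z_t$. Second, in Section 4 the strongly concave part of $\Xi$ is a known function which is included in $\psi$, so that step 3 calls the oracle with a strictly convex regularizer. Third, whenever (8) is feasible, it has a unique solution by Proposition 2.1(a), and $\alpha\ge0$ exists by the subdifferential chain rule. For all $z'\in Z$ and $\sigma>0$, we then have

$$Mw(z')\ge Mw(z)+M(\mathrm dw)_z(z')+\langle\alpha,s(z')-s(z)\rangle, \tag{9}$$

$$Mw(z')+V(\sigma)\ge\Psi+M(\mathrm dw)_z(z')+\langle\alpha,s(z')-\sigma\rangle. \tag{10}$$

The proof of the following result is given in Section 3.3.

**Proposition 3.1** *Under B.1–B.5, Algorithm 1 is well defined. After $O(\ell^4(1+\kappa_1+\kappa_2^{2/3}))$ oracle calls, it outputs a point of $Z$ within distance $1/2$ of $z^*$.*

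### 3.2 *Convex sets near the graph of a Lipschitz map*

The gradients seen by Algorithm 1 are not a linear function of $y$. We will show that, after damping, they belong to a convex set which stays close to the graph of a Lipschitz map. The next result shows that this is enough to limit the number of independent directions they contain.

**Proposition 3.2** *Let $\mathcal G:Y\to\mathbb R^n$ be $\kappa$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. Let $\mathcal C\subset\mathbb R^n\times Y$ be a convex set such that $\|g-\mathcal G(y)\|_*\le\delta$ for all $(g,y)\in\mathcal C$. Suppose that $(g^i,y^i)\in\mathcal C-\mathcal C$ and $|y^i|_\circ\le\varrho$ for $i=1,\dots,M$, where $|\cdot|_\circ$ is admissible. Then the following statements hold:*

(a) *if $X$ is a simplex and $e_1,\dots,e_M$ are orthonormal for $\langle\cdot,\cdot\rangle_p$, then*

$$\sum_i\langle e_i,g^i\rangle_p\le\|p\|_1^{1/2}\big(\kappa\varrho\sqrt M+2\delta M\big);$$

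(b) *if $X$ is a ball, $Y$ is a simplex and $e_1,\dots,e_M$ are orthonormal, then*

$$\sum_i\langle e_i,g^i\rangle\le2\kappa\varrho\sqrt M+2\pi\delta M^{3/2}.$$

*Proof* (a) The set $\mathcal C-\mathcal C$ is convex and symmetric, and its elements satisfy $\|g\|_\infty\le\kappa\|y\|+2\delta$. Hence, for every $c\in\mathbb R^M$,

$$\Big\|\sum_ic_ig^i\Big\|_\infty\le\kappa\Big|\sum_ic_iy^i\Big|_\circ+2\delta\|c\|_1.$$

Apply this to the $k$th coordinate with $c_i=e_{i,k}$, multiply by $p_k$ and sum over $k$. Orthonormality gives

$$\sum_kp_k\Big|\sum_ie_{i,k}y^i\Big|_\circ^2=\sum_i|y^i|_\circ^2\le M\varrho^2,\qquad\sum_kp_k|e_{i,k}|\le\|p\|_1^{1/2}.$$

The claim now follows from the Cauchy–Schwarz inequality.

(b) We may assume that $\mathcal G$ is continuously differentiable. Indeed, we can replace it by $y\mapsto\mathbb E\,\mathcal G((1-\tau)y+\tau y')$, where $y'$ has a smooth density with compact support in the relative interior of $Y$. This preserves $\kappa$ and changes $\delta$ by an amount that vanishes as $\tau\to0$.

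Write $(g^i,y^i)=c_i^+-c_i^-$ with $c_i^\pm\in\mathcal C$. For $\xi\in[0,1]^M$, define

$$(g(\xi),y(\xi)):=\frac1M\sum_i\big(\xi_ic_i^++(1-\xi_i)c_i^-\big)\in\mathcal C,\qquad r(\xi):=g(\xi)-\mathcal G(y(\xi)).$$

Let the $\xi_i$ be independent with density $2\sin^2(\pi\xi_i)$. The variables $S_i:=-2\pi\cot(\pi\xi_i)$ have mean zero and variance $4\pi^2$. Let $A$ be the expected derivative of $\mathcal G$ at $y(\xi)$. Integration by parts gives

$$(g^i-Ay^i)/M=\mathbb E\,\partial_ir=\mathbb E[S_ir].$$

Since $|r|\le\delta$, it follows that

$$\sum_i\langle e_i,g^i-Ay^i\rangle=M\,\mathbb E\Big\langle r,\sum_iS_ie_i\Big\rangle\le2\pi\delta M^{3/2}.$$

The map $A$ acts on vectors whose entries sum to zero. Let $A_k$ be its value on the difference between the $k$th and the first unit vectors. Then $|A_k|\le2\kappa$ and $Ay^i=\sum_ky^i_kA_k$. The inequalities of Bessel and Cauchy–Schwarz give

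$$\sum_i\langle e_i,Ay^i\rangle\le2\kappa\sum_k\Big(\sum_i(y^i_k)^2\Big)^{1/2}\le2\kappa\Big(\sum_i|y^i|_\circ^2\Big)^{1/2}\le2\kappa\varrho\sqrt M.\qquad■$$

### 3.3 *Proof of Proposition 3.1*

We show that each oracle call raises $\Psi$ by a constant, and that the barrier is $O(M\ell)$ at a slack vector associated with $z^*$. Comparing these two facts through (10) proves the proposition. Define

$$\epsilon_t:=\Xi(z^*)-\Xi(\tilde z_t)-\langle g_t,x^*-x_t\rangle.$$

Convexity in $x$ gives $\epsilon_t\ge\Xi(z^*)-\Xi(x^*,\tilde y_t)\ge0$.

**Lemma 3.3** *For every $t$,*

$$s_t(z^*)\ge\gamma_t+\epsilon_t+\tfrac12\|\tilde z_t-z^*\|^2. \tag{11}$$

*If step 4 stops, then $\tilde z_t=z^*$. Otherwise, $s_t(z^*)>0$. In particular, (8) is always feasible.*

*Proof* The point $\tilde y_t$ maximizes $\Xi(x_t,\cdot)-\langle h_t,\cdot\rangle$ over $Y$, and $x^*$ minimizes $\Xi(\cdot,y^*)+\phi$ over $X$. Thus B.2 gives

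$$\langle h_t,y^*-\tilde y_t\rangle\ge\Xi(x_t,y^*)-\Xi(\tilde z_t)+\tfrac12\|\tilde y_t-y^*\|^2,$$

$$\Xi(x_t,y^*)+\phi(x_t)-\phi(x^*)\ge\Xi(z^*)+\tfrac12\|x_t-x^*\|^2.$$

These inequalities imply (11), and hence the claim about step 4. If $s_t(z^*)\le0$, then $\tilde z_t=z^*$ and $\gamma_t=0$, so $h_t=0$. The optimality of $x^*$ then gives $s_t\le0$ on $Z$, and step 4 stops. ■

**Lemma 3.4** *Consecutive oracle calls satisfy $\Psi_{t+1}\ge\Psi_t+1/128$. Consequently, the number $N$ of calls is $O(M\ell)$.*

*Proof* Let $c$ be a maximizer in (6) that corresponds to the multiplier $\alpha$ at $z_t$. For $i<t$, put

$$\sigma_i=s_i(z_t),\quad\sigma_i'=s_i(z_{t+1}),\quad\vartheta_i=\frac{\sigma_i'-\sigma_i}{\sigma_i'+\sigma_i}\in(-1,1),\quad c_i'=(1-\vartheta_i)^2c_i.$$

Let $P'$ be the matrix used to compute $z_{t+1}$, and define

$$H:=(P')^{-1}+\sum_{i<t}c_i'F_iF_i^T,\qquad E:=\sum_{i<t}c_i\sigma_i^2\vartheta_i^2,\qquad W:=M(\mathrm dw)_{z_t}(z_{t+1}).$$

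We bound the new barrier from below by using the weights $c_i'$ for $i<t$ and any weight $c_t'\ge0$. Note that

$$c_i'(\sigma_i')^2=c_i\sigma_i^2(1+\vartheta_i)^2,\qquad\alpha_i(\sigma_i'-\sigma_i)=c_i\sigma_i^2\frac{2\vartheta_i}{1-\vartheta_i}.$$

Using (9), Proposition 2.1(b), the monotonicity of $J$ in $P$ and the rank-one determinant formula, we obtain

$$\begin{aligned}\Psi_{t+1}-\Psi_t\ge{}&W+\sum_{i<t}c_i\sigma_i^2\Big[\frac{2\vartheta_i}{1-\vartheta_i}+\log(1-\vartheta_i)-\vartheta_i-\frac{\vartheta_i^2}2\Big]\\&+\tfrac12\log(1+c_t'F_t^TH^{-1}F_t)-\tfrac12c_t's_t(z_{t+1})^2.\end{aligned} \tag{12}$$

For $|\vartheta|<1$, the expression in brackets equals

$$\int_0^\vartheta\frac{u\,du}{(1-u)^2}+\vartheta^2\Big(\frac1{1-\vartheta}-\frac12\Big)\ge\frac{\vartheta^2}8.$$

If $W+4E>1/4$, the choice $c_t'=0$ therefore gives an increase of at least $W+E/8\ge1/128$.

Otherwise, let $v:=(z_{t+1}-z_t,\ \phi(x_{t+1})-\phi(x_t))$. The current $p$ covers both centres, and $\langle F_i,v\rangle=\sigma_i-\sigma_i'$ for $i<t$. Hence (5) and B.4 give

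$$v^THv\le W+\tfrac14+4E\le\tfrac12.$$

Since $s_t(z_{t+1})=-\langle F_t,v\rangle$, the Cauchy–Schwarz inequality yields $F_t^TH^{-1}F_t\ge2s_t(z_{t+1})^2$. With $c_t'=1/(2s_t(z_{t+1})^2)$, the last line of (12) is at least $\frac12\log2-\frac14>1/128$.

Finally, every call has $0\le\Psi_t\le16M\ell$, which bounds $N$. ■

From now on, $p$ and $q$ denote the final weights. We also write $p$ for its restriction to either block.

**Lemma 3.5** *Algorithm 1 terminates, and $\|p\|_1=O(\ell^3)$ on each simplex block.*

*Proof* An entry of $p$ at least doubles when it changes, and it stays in $[1/\Gamma,4\Gamma]$. By Lemma 3.4, step 1 is therefore executed $\Gamma^{O(1)}$ times.

List the centres with value at most $16M\ell$ as $z^0=0,z^1,\dots$, with values $\Psi^0=0,\Psi^1,\dots$. By (10) and Proposition 2.1(a),

$$M(\mathrm dw)_{z^i}(z^j)\le\Psi^j-\Psi^i\qquad(i<j). \tag{13}$$

On a simplex block of dimension $d$, let $r^j_k:=(|z^j_k|+1/d)^{1/2}$. Applying (5) with the smallest vector that covers $z^i$ and $z^j$ gives $|r^j-r^i|^2\le(\Psi^j-\Psi^i)/M$.

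Every index interval $[0,j]$ splits into $O(\ell)$ dyadic intervals. There are $O(\ell)$ dyadic lengths, and the increments of $\Psi$ over the intervals of one length sum to at most $16M\ell$. Hence

$$\sum_k\max_j(r^j_k-r^0_k)^2\le O(\ell)\sum_{[i,j]\text{ dyadic}}|r^j-r^i|^2=O(\ell^3).$$

The result follows because $|r^0|=1$ and $p_k\le2\max_j(r_k^j)^2$. ■

The next lemma is the reason for updating $q$. It makes most of the vectors $h_t$ small in the final weights $p$, although these weights are unknown when $h_t$ is generated.

**Lemma 3.6** *The following statements hold:*

(a) *$|\bar\theta_th_t|_p\le\sqrt M/16$ for all but at most $M$ indices $t$;*

(b) *there is an admissible norm such that, for all $t$ and $t'$,*

$$|\bar\theta_td_t|_\circ^2=O(\ell^5/M),\qquad|y_t-y_{t'}|_\circ^2=O(\ell^3)\,|\Psi_t-\Psi_{t'}|/M.$$

*Proof* Note that $\bar\theta_t\le1$ and $\bar\theta_t\gamma_t\le1/8$. If $Y$ is a ball, then $\gamma_t=\lambda|h_t|^2=|d_t|^2/\lambda$. Thus $|\bar\theta_th_t|^2\le1/(8\lambda)$ and $|\bar\theta_td_t|^2\le\lambda/8$. Both claims follow from (7) and (13).

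Now let $Y$ be a simplex. Then $|\lambda h_{t,k}|\le1$, and step 4 multiplies $q_k$ by at least $1+\bar\theta_t\lambda^2h_{t,k}^2$. Also, $q_k\le1+N\Gamma$. Taking logarithms gives $\sum_t\bar\theta_t\lambda^2h_{t,k}^2=O(\ell)$ for every $k$. By Lemma 3.5,

$$\sum_t|\bar\theta_th_t|_p^2=O(\ell^4/\lambda^2)=O(M^2/C_1^2).$$

The implied constant does not depend on $C_1$ or $C_2$, so (a) holds for large $C_1$.

Each update adds at most $\lambda/8$ to $\|q\|_1$, and hence $\|q\|_1=O(\ell^3)$. After the $t$th update, the $k$th weight is at least $\bar\theta_t$ times the maximum of its old value and $|d_{t,k}|$. Therefore

$$|\bar\theta_td_t|_{1/q}^2\le\bar\theta_t\lambda\gamma_t\le\lambda/8.$$

Claim (b) now follows from (5) and (13), with $\bar p=(p+q)/\|p+q\|_1$. ■

**Lemma 3.7** *Suppose that Algorithm 1 stops in step 1, and let $\sigma_t:=1/8+\gamma_t+\epsilon_t$. Then the final barrier satisfies $V(\sigma)\le11M\ell$.*

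*Proof* Let $\theta_t:=1/(8\sigma_t)\le\bar\theta_t$ and $\mathcal G(y):=\nabla_x\Xi(x^*,y)$. Define

$$\mathcal C:=\{(g,y)\in\mathbb R^n\times Y:\ \Xi(x^*+u,y)\ge\Xi(z^*)-\tfrac18+\langle g,u\rangle\ \ \forall u\in\mathbb R^n\}.$$

This set is convex because $\Xi$ is concave in $y$. By A.2 and the optimality of $y^*$,

$$\Xi(x^*+u,y)\le\Xi(z^*)+\langle\mathcal G(y),u\rangle+\tfrac{\kappa_1}2\|u\|^2.$$

Optimizing over $u$ shows that $\|g-\mathcal G(y)\|_*\le\delta:=\sqrt{\kappa_1}/2$ on $\mathcal C$. Moreover, $\theta_t\epsilon_t\le1/8$, so convexity–concavity gives

$$(1-\theta)(\mathcal G(y^*),y^*)+\theta(g_t,\tilde y_t)\in\mathcal C\qquad(0\le\theta\le\theta_t). \tag{14}$$

Split $[0,16M\ell]$ into $M$ equal intervals, and group the calls according to the interval that contains $\Psi_t$. In each group, choose an index with the largest $\theta_t$ as its leader. If $t'$ is the leader for $t$, then (14) implies

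$$(g^t,y^t):=\theta_t(g_t-g_{t'},\ \tilde y_t-\tilde y_{t'})\in\mathcal C-\mathcal C.$$

Since $y^t=\theta_t(d_t+y_t-y_{t'}-d_{t'})$, Lemma 3.6(b) gives $|y^t|_\circ\le\varrho$ with $\varrho=O(\ell^{5/2}/\sqrt M)$.

We claim that all the $g^t$ lie within $|\cdot|_p$-distance $\sqrt M/16$ of a subspace of dimension less than $M$. If not, we can select $M$ of them, each farther than this from the span of its predecessors. Gram–Schmidt orthogonalization then gives orthonormal vectors $e_i$ whose inner products with the selected vectors sum to more than $M^{3/2}/16$.

On the other hand, Proposition 3.2 and Lemma 3.5 bound this sum by

$$\begin{cases}O\big(\kappa_2\ell^4+\sqrt{\kappa_1}\,\ell^{3/2}M\big)&\text{if $X$ is a simplex},\\ O(\kappa_2\ell^{5/2})+\pi\sqrt{\kappa_1}\,M^{3/2}&\text{if $X$ is a ball}.\end{cases}$$

By (7) and B.5, both bounds are smaller than $M^{3/2}/16$ when $C_2$ is large. This proves the claim.

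Enlarge the subspace by the gradients of the leaders. It is then within $\sqrt M/16$ of every $\theta_tg_t$. By Lemma 3.6(a), a subspace of dimension at most $M$ has the same property for the vectors $\theta_th_t$. Since

$$P^{1/2}F_t/\sigma_t=8\theta_t\big(\sqrt{p/M}\,g_t,\ -\sqrt{p/M}\,h_t,\ 4\Gamma\big),$$

with entrywise products, these vectors lie within $1/\sqrt2$ of a subspace of dimension at most $3M$. Their squared norms are at most $512\Gamma^6\le\Gamma^7/2$, because $p_k\le4\Gamma$, $\|g_t\|_\infty\le\Gamma$ and $\|h_t\|_\infty\le\Gamma/\lambda\le\Gamma^2$. Proposition 2.1(c) completes the proof. ■

*Proof of Proposition 3.1* Lemmas 3.3–3.5 show that the algorithm is well defined and stops within the stated number of calls. They also cover termination in step 4.

Suppose that it stops in step 1. By B.3 and (4), $w(z^*)\le4\ell$. Lemma 3.7, (10) and (11) then give

$$\Psi>Mw(z^*)+V(\sigma)\ge\Psi+\sum_t\alpha_t\big(\tfrac12\|\tilde z_t-z^*\|^2-\tfrac18\big).$$

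Thus $\alpha\ne0$, and the $\alpha$-weighted mean of $\|\tilde z_t-z^*\|^2$ is less than $1/4$. Convexity of the squared norm finishes the proof. ■

## 4. An accelerated method for the saddle-point problem

This section returns to the original sets and function $\Phi$. It describes a contracting proximal method whose subproblems are solved by Algorithm 1, and bounds its total number of oracle calls.

Let $\ell_0:=\log(n+m+a+b+G/\varepsilon)$ and $\mu:=\varepsilon/(4\ell_0)$. Define

$$\Phi_\mu(x,y):=\Phi(x,y)-\mu w(y),\qquad f(x):=\max_{y\in Y}\Phi_\mu(x,y),$$

and let $y(x)$ be the maximizer. Strong concavity and A.3 give

$$\mu\|y(x)-y(x')\|^2\le L_{xy}\|x-x'\|\,\|y(x)-y(x')\|\qquad(x,x'\in X).$$

Hence $\nabla f(x)=\nabla_x\Phi(x,y(x))$ is Lipschitz continuous on $X$ with constant $L_{xx}+L_{xy}^2/\mu$.

**Algorithm 2**

(0) Set $K=\lceil3000\sqrt{\ell_0a}\,\rceil$ if $X$ is a ball, and $K=\lceil\min\{\sqrt a,\ a^{3/4}b^{-1/2}\}\rceil$ if $X$ is a simplex. Let $A_k=18\ell_0k^2/(\varepsilon K^2)$ and $B_k=A_k-A_{k-1}$. Choose $u_0=\bar x_0\in X$.

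(1) For $k=1,\dots,K$, define

$$x_k(u):=\frac{A_{k-1}\bar x_{k-1}+B_ku}{A_k},\qquad f_k(u):=A_kf(x_k(u))+(\mathrm dw)_{u_{k-1}}(u).$$

By restarting Algorithm 1 as described in the proof below, find $u_k\in X$ such that

$$\langle\nabla f_k(u_k),u_k-u\rangle\le1/K\qquad\forall u\in X. \tag{15}$$

Set $\bar x_k=x_k(u_k)$ and $y_k=y(\bar x_k)$.

(2) Output $\bar x_K$ and $\bar y:=\sum_kB_ky_k/A_K$.

**end**

**Theorem 4.1** *Assume that A.1–A.3 hold, that $a,b\ge1$, and that at least one of $X$ and $Y$ is a simplex. Then Algorithm 2 finds an $\varepsilon$-saddle-point with $O(\ell_0^6\,\mathcal N)$ oracle calls, where $\mathcal N$ is given by (3).*

*Every call has $x\in X$ and a separable, continuously differentiable regularizer that is strongly convex on $Y$. If $Y$ is a ball, every call is an ordinary Euclidean proximal step.*

*Proof* We first verify (1). Let $g_k=\nabla f(\bar x_k)$ and $u\in X$. By (15) and the three-point identity for Bregman distances,

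$$B_k\langle g_k,u_k-u\rangle\le(\mathrm dw)_{u_{k-1}}(u)-(\mathrm dw)_{u_k}(u)+1/K.$$

By convexity,

$$A_{k-1}f(\bar x_{k-1})+B_k\Phi_\mu(u,y_k)\ge A_k\Phi_\mu(x_k(u),y_k)\ge A_kf(\bar x_k)+B_k\langle g_k,u-u_k\rangle.$$

Summing over $k$, and using concavity in $y$ and (4), we get

$$f(\bar x_K)-\Phi_\mu(u,\bar y)\le(8\ell_0+1)/A_K\le\varepsilon/2.$$

Since $\Phi_\mu\le\Phi\le\Phi_\mu+\varepsilon/2$, the output satisfies (1).

Next we explain how to obtain (15). The gradient of $f_k$ is bounded and Lipschitz continuous on $X$, with constants $e^{O(\ell_0)}$. It therefore suffices to find a point of $X$ within distance $e^{-C\ell_0}$ of the minimizer of $f_k$, for an absolute constant $C$. This minimizer is the first component of the saddle-point of

$$A_k\Phi_\mu(x_k(u),y)+(\mathrm dw)_{u_{k-1}}(u).$$

Take the two terms as $\Xi$ and $\phi$, and use $\sqrt{A_k\mu}\,y$ as the second variable. Then B.1 and B.2 hold with

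$$\kappa_1=\frac{B_k^2L_{xx}}{A_k}\le\frac{72\ell_0a}{K^2},\qquad\kappa_2=\frac{B_kL_{xy}}{\sqrt{A_k\mu}}\le\frac{17\ell_0b}K.$$

The choice of $K$ ensures B.5. Since $A_k\mu\le9/2$, the rescaled feasible set has diameter at most 5.

Suppose that a feasible point within distance $r$ of the saddle-point is known. Move it to the origin, divide the variables by $r$, and divide the objective by $r^2$. This preserves B.2, $\kappa_1$ and $\kappa_2$, and it gives B.3. Algorithm 1 then halves $r$. We need $O(\ell_0)$ such restarts, and B.4 holds in all of them with $\log\Gamma=O(\ell_0)$.

Each call made by Algorithm 1 is one call for $\Phi$. Its regularizer is $\mu w$ plus a translated and rescaled $\omega_q$, which has the stated form. By Proposition 3.1, the total number of calls is

$$O\Big(\ell_0^5\big[K+\ell_0a/K+K^{1/3}(\ell_0b)^{2/3}\big]\Big).$$

If $X$ is a ball, the bracket is $O(\ell_0(\sqrt a+a^{1/6}b^{2/3}))$. If $X$ is a simplex, then

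$$K\le2\sqrt a,\qquad a/K\le\sqrt a+a^{1/4}b^{1/2},\qquad K^{1/3}b^{2/3}\le b^{2/3}+a^{1/4}b^{1/2}.$$

The bound follows in both cases. ■

## 5. Lower complexity bounds

This section proves that Theorem 4.1 is optimal, up to logarithmic factors, in both mixed geometries. Section 5.1 defines the hard function and states its properties. Section 5.2 derives the lower bound from them, and Section 5.3 proves the required Lipschitz estimates. The auxiliary notation of Sections 3 and 4 is not used here.

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Let exactly one of $X$ and $Y$ be a simplex, let $a,b\ge1$, and let $N$ be an integer such that*

$$1\le N\le\frac{c\,\mathcal N}{\log^3(2+a+b)},\qquad n,m\ge48N^2.$$

*Then, for every deterministic method that makes at most $N$ oracle calls, there is a function satisfying A.1–A.3 with $G=L_{xx}+L_{xy}$ on which the method fails to return an $\varepsilon$-saddle-point.*

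### 5.1 *A nonlinear chain*

Fix $T\ge2$. Let $\Pi_k$ be the projection of $\mathbb R^T$ onto its first $k$ coordinates, with $\Pi_0=0$. We call $\Theta:\mathbb R^T\times\mathbb R^T\to\mathbb R$ a *chain* if:

(C.1) $\Theta(\xi,\eta)$ is continuous, convex–concave and differentiable in $\xi$, with $\|\nabla_\xi\Theta\|_1\le1$;

(C.2) if $\xi=\Pi_{k-1}\xi$ for some $1\le k\le T$, then, for every $\eta$, we have $\Theta(\xi,\eta)\le\Theta(\xi,\Pi_k\eta)$ and $\nabla_\xi\Theta(\xi,\Pi_k\eta)$ lies in the range of $\Pi_k$;

(C.3) $\Theta(\mathbf 1,\eta)\le0$ for all $\eta$, and $\Theta(\xi,\mathbf 1)\ge1/2$ whenever $\xi_T=0$.

Let $(Dv)_j:=v_j-v_{j+1}$, with $v_{T+1}:=0$. The classical bilinear example is $\langle D\eta,\mathbf 1-\xi\rangle$. All $T$ entries of its gradient respond to a perturbation of $\eta$, and this costs a factor $\sqrt T$ in $L_{xy}$ after embedding in a simplex. We modify it so that, at any point, only about $1/\sigma$ entries respond appreciably.

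Given $\sigma\in(0,1]$, set

$$I:=\lceil\log_2(2T)\rceil,\quad\theta_i:=\frac{\sigma2^{-i}}{2I},\quad\tau:=\frac{\sigma^2}{2T},\quad\rho:=\frac1{2T\sigma^2}.$$

On the polytope $\mathcal V:=\{v:1\ge v_1\ge\dots\ge v_T\ge0\}$, define

$$R(v):=\frac12\sum_{j=1}^{T-1}\sum_{i=0}^{I-1}2^i\big[(v_{j+1}-(1-\theta_i)v_j)^+\big]^2+T\sum_{j=1}^T\int_0^{v_j}\min\{r,\tau\}\,dr.$$

The hard function is

$$\Theta(\xi,\eta):=\max_{v\in\mathcal V}\Big\{\langle Dv,\mathbf 1-\xi\rangle-\frac\rho2|v-\eta|^2-\rho R(v)\Big\}. \tag{16}$$

The penalty $R$ makes the difference $(Dv)_j$ hard to change unless $v$ has a substantial relative drop at $j$. A decreasing sequence can have only a few such drops before it becomes negligible.

To state this precisely, define

$$\|e\|_{\rm sc}:=\max_{i\le j}\frac{|e_i+\dots+e_j|}{\sqrt{j-i+1}},\qquad\Lambda:=\log(2T/\sigma),\qquad S:=\min\{T,1/\sigma\}.$$

**Proposition 5.2** *The function (16) is a chain. Moreover, the difference $g:=\nabla_\xi\Theta(\xi,\eta)-\nabla_\xi\Theta(\xi',\eta')$ satisfies*

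$$|g|\le8T\sigma^2|\xi-\xi'|+O(\Lambda^{3/2}\sqrt S)\,\|\eta-\eta'\|_{\rm sc}, \tag{17}$$

$$\|g\|_1\le O(\Lambda^2ST\sigma^2)\,\|\xi-\xi'\|_\infty+O(\Lambda\sqrt S)\,|\eta-\eta'|. \tag{18}$$

The term $\sqrt a$ in (3) already arises in convex minimization [5,14]. For completeness, we obtain it from a variant of the construction in [5].

**Lemma 5.3** *There is a chain, independent of $\eta$, whose gradient is $O(T\log T)$-Lipschitz from $\ell_\infty$ to $\ell_1$.*

*Proof* With $r=1+1/I$, take

$$\Theta(\xi):=\max_{\nu\ge0,\ \|\nu\|_1\le1}\Big\{\sum_j\nu_j\Big(1-\frac j{4T}-\xi_j\Big)-\frac{\|\nu\|_r^2}{8T}\Big\}.$$

The function $\|\cdot\|_r^2/2$ is $(r-1)$-strongly convex for $\|\cdot\|_r$, and $\|\cdot\|_1\le2\|\cdot\|_r$. This gives C.1 and the Lipschitz bound.

Suppose that $\xi=\Pi_{k-1}\xi$. Moving all the mass $t$ beyond coordinate $k$ to coordinate $k$ raises the linear term by at least $t/(4T)$, and it raises the penalty by at most $t/(4T)$. The unique maximizer is therefore supported on the first $k$ coordinates, which proves C.2. Finally, $\Theta(\mathbf 1)=0$, and taking $\nu$ to be the last unit vector proves the rest of C.3. ■

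### 5.2 *Proof of Theorem 5.1*

We first embed a chain in a ball or a simplex. The argument uses the hyperbolic cosine potential from vector balancing [18].

**Lemma 5.4** *Let $W\subset\mathbb R^d$ be a ball or a simplex, with $d\ge12T^2$. The rows of a $T\times d$ matrix $U$ can be chosen one at a time, each orthogonal to any list of at most $T$ vectors given just before it is chosen, so that $\mathbf 1\in UW$ and, for all $z$:*

(a) *$|Uz|\le\sqrt T|z|$ if $W$ is a ball;*

(b) *$\|Uz\|_\infty\le\sqrt{2T}\|z\|_1$ and $\|Uz\|_{\rm sc}\le\sqrt{2T}\log(24T^2)\|z\|_1$ if $W$ is a simplex.*

*Proof* For (a), choose orthogonal rows of length $\sqrt T$. Their average lies in $W$ and is mapped to $\mathbf 1$.

For (b), let $d_0=6T^2$. The $j$th row will be $\sqrt{2T}(u_j,-u_j,0)$, with $u_j\in[-1,1]^{d_0}$. Besides the prescribed orthogonality conditions, we require $u_j$ to be orthogonal to $u_1,\dots,u_{j-1}$ and to the vectors

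$$\sinh\big((u_i+\dots+u_{j-1})/\sqrt L\big),\qquad1\le i\le j,\quad L=1,\dots,T,$$

where $\sinh$ acts entrywise. These are at most $3T^2$ homogeneous linear conditions. A vertex of the corresponding section of the cube has at least $d_0/2$ entries equal to $\pm1$. Scale such a vertex down so that $|u_j|^2=d_0/2$.

The vector $\bar z=2(d_0\sqrt{2T})^{-1}\sum_ju_j$ satisfies $\sqrt{2T}\langle u_j,\bar z\rangle=1$ and $\|\bar z\|_1\le\sqrt{d_0}\,|\bar z|=1$. Writing it as a difference of two nonnegative vectors of total mass one shows that $\mathbf 1\in UW$.

For $|u|\le1$, convexity gives $\cosh(s+tu)\le\cosh s\cosh t+u\sinh s\sinh t$. By the orthogonality conditions and induction, for $L=j-i+1$,

$$\sum_k\cosh\big((u_i+\dots+u_j)_k/\sqrt L\big)\le d_0\big(\cosh L^{-1/2}\big)^L\le2d_0.$$

Thus every column of $U$ has $\|\cdot\|_{\rm sc}$-norm at most $\sqrt{2T}\log(4d_0)$. Its entries are at most $\sqrt{2T}$ in absolute value, so (b) follows. ■

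*Proof of Theorem 5.1* Let $T=N+1$ and let $\Theta$ be a chain. We may assume that the method makes exactly $N$ calls. While answering them, we construct matrices $U$ and $U'$ by applying Lemma 5.4 to $X$ and $Y$. The final function is

$$\Phi(x,y):=4\varepsilon\,\Theta(Ux,U'y).$$

On receiving the $k$th query $(x^k,\psi_k)$, choose the $k$th row of $U$ orthogonal to $x^1,\dots,x^k$. Choose the $k$th row of $U'$ orthogonal to the earlier answers $y^1,\dots,y^{k-1}$. Then answer the query as the oracle would for

$$\Phi_k(x,y):=4\varepsilon\,\Theta(\Pi_kUx,\Pi_kU'y).$$

When the method outputs $(\bar x,\bar y)$, choose the last rows in the same way, with $x^T:=\bar x$.

By construction, $Ux^k=\Pi_{k-1}Ux^k$ and $U'y^k=\Pi_kU'y^k$. Condition C.2 gives $\Phi(x^k,\cdot)\le\Phi_k(x^k,\cdot)$, with equality at $y^k$. Hence $y^k$ solves (2) for $\Phi$, whatever $\psi_k$ is. Condition C.2 also shows that the reported gradient is correct. All answers are therefore consistent with $\Phi$.

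Since $(U\bar x)_T=0$ and $\mathbf 1$ belongs to both $UX$ and $U'Y$, condition C.3 shows that the gap of the output is at least $2\varepsilon$.

It remains to choose $\Theta$ so that A.2 and A.3 hold. Let $Q$ be the largest term of $\mathcal N$, and let $\ell_1=\log(2+a+b)$. Then $T\le6cQ/\ell_1^3$ and $Q\le a+b$. For small $c$, condition C.1 gives $\|\nabla_x\Phi\|_*\le4\varepsilon\sqrt{2T}\le G$.

Let $\varepsilon a'$ and $\varepsilon b'$ be the Lipschitz constants of $\nabla_x\Phi$ in $x$ and in $y$. We need $a'\le a$ and $b'\le b$. If $Q=\sqrt a$, the chain of Lemma 5.3 gives $a'=O(T^2\log T)\le a$ and $b'=0$.

Otherwise, we use (16). When $X$ is a ball, (17) and Lemma 5.4 give

$$a'=O(T^2\sigma^2),\qquad b'=O(\Lambda^{5/2}T\sqrt S).$$

When $X$ is a simplex, (18) and Lemma 5.4 give

$$a'=O(\Lambda^2T^2\sigma^2S),\qquad b'=O(\Lambda T\sqrt S).$$

There are three cases.

- If $X$ is a ball and $Q=a^{1/6}b^{2/3}$, take $\sigma=\sqrt a/Q$. Then $Q^2\sigma^2=a$ and $Q\sqrt S\le Q/\sqrt\sigma=b$.
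- If $X$ is a simplex and $Q=a^{1/4}b^{1/2}$, take $\sigma=a/Q^2$. Then $Q^2\sigma^2S\le a$ and $Q\sqrt S\le Q/\sqrt\sigma=b$.
- If $X$ is a simplex and $Q=b^{2/3}$, take $\sigma=1/b$. Since $S\le T\le Q$, we have $Q^2\sigma^2S\le1\le a$ and $Q\sqrt S\le b$.

In every case, $\sigma\le1$ and $\Lambda=O(\ell_1)$. The bound $T\le6cQ/\ell_1^3$ thus gives $a'\le a$ and $b'\le b$ when $c$ is small enough. ■

### 5.3 *Proof of Proposition 5.2*

The objective in (16) is affine in $\xi$, jointly concave in $(v,\eta)$ and strongly concave in $v$. Its maximizer is $v(\zeta)$, where

$$\zeta:=\eta+D^T(\mathbf 1-\xi)/\rho,\qquad v(\zeta):=\operatorname{argmin}_{v\in\mathcal V}\{\tfrac12|v-\zeta|^2+R(v)\}.$$

Hence $\nabla_\xi\Theta=-Dv(\zeta)$, and C.1 holds because $\|Dv\|_1=v_1\le1$.

Replacing $v$ by $\Pi_kv$ preserves feasibility, and each term of $R$ either stays the same or becomes zero. If $\xi=\Pi_{k-1}\xi$, the term $\langle Dv,\mathbf 1-\xi\rangle$ is also unchanged. This proves the inequality in C.2. The claim about the gradient follows from the uniqueness of the maximizer. Finally, $R\ge0$ gives the first part of C.3. The second part follows from the choice $v=\mathbf 1$, since $R(\mathbf 1)\le T\sigma^2$.

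The map $v(\cdot)$ is nonexpansive, and $D$ has operator norm at most 2. Changing $\xi$ and $\eta$ separately, we see that (17) and (18) follow from the next lemma.

**Lemma 5.5** *Let $e=\zeta-\zeta'$ and $u=v(\zeta)-v(\zeta')$. Then*

$$|Du|=O(\Lambda^{3/2}\sqrt S)\,\|e\|_{\rm sc},\qquad\|Du\|_1=O(\Lambda\sqrt S)\,|e|.$$

*If $e=D^Te'$, then also $\|Du\|_1=O(\Lambda^2S)\,\|e'\|_\infty$.*

*Proof* Since $v(\cdot)$ is Lipschitz continuous, it suffices to prove the bounds for $\zeta'$ in a neighbourhood of an arbitrary $\zeta$ and then integrate along segments. Write $v=v(\zeta)$ and $v'=v(\zeta')$. We take $\zeta'$ so close to $\zeta$ that each strict inequality $v_{j+1}>(1-\theta_i)v_j$ or $v_j<\tau$ that holds for $v$ also holds for $v'$.

*Step 1: a variational inequality for $u$.* Let $k_{ij}\in[0,2^i]$ be the secant slope of $r\mapsto2^ir^+$ between the values of the form $v_{j+1}-(1-\theta_i)v_j$ at $v$ and $v'$. We take $k_{ij}=2^i$ when both values are positive. Similarly, let $\chi_j\in[0,T]$ be the secant slope of $T\min\{\cdot,\tau\}$ between $v_j$ and $v_j'$, with $\chi_j=T$ when both are below $\tau$. Put $k_j=\sum_ik_{ij}$.

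Call $\tilde u$ *compatible* if each $\tilde u_j$ is a nonnegative multiple of $u_j$, and each $(D\tilde u)_j$ is a nonnegative multiple of $(Du)_j$. Subtract the optimality conditions for $v$ and $v'$, and take the inner product with a compatible $\tilde u$. By complementary slackness, the multipliers of the constraints of $\mathcal V$ contribute a nonnegative amount. For the terms of $R$, we use the identity

$$(s-(1-\theta)r)(\tilde s-(1-\theta)\tilde r)=(1-\theta)(s-r)(\tilde s-\tilde r)+\theta s\tilde s-\theta(1-\theta)r\tilde r.$$

Since $\theta_i\le1/2$ and $\sum_i2^i\theta_i\le1/2$, we obtain

$$\langle e,\tilde u\rangle\ge\sum_j\big(\tfrac12+\chi_j\big)u_j\tilde u_j+\tfrac12\sum_{j<T}k_j(Du)_j(D\tilde u)_j. \tag{19}$$

*Step 2: few differences are free to move.* Define $K_j:=1+k_j+\min\{\chi_j,\chi_{j+1}\}$ for $j<T$, and $K_T:=1$. We claim that

$$\Sigma:=\sum_j1/K_j=O(\Lambda^2S). \tag{20}$$

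Clearly $\Sigma\le T$. Fix $j<T$. If $v_j<\tau$, then $K_j\ge T$. Otherwise, let $r_j=(Dv)_j/v_j$, so that $k_{ij}=2^i$ whenever $\theta_i>r_j$. If this holds for all $i<I$, then again $K_j\ge T$. If not, the first $i$ with $\theta_i\le r_j$ satisfies $K_j\ge2^i\ge\theta_0/r_j$.

For all but the last index with $v_j\ge\tau$, we use $r_j\le\log(v_j/v_{j+1})$, and these logarithms sum to at most $\log(1/\tau)$. Hence

$$\Sigma\le2+\frac{1+\log(1/\tau)}{\theta_0}=O(\Lambda^2/\sigma),$$

which proves (20).

*Step 3: the $\ell_1$ bounds.* Taking $\tilde u=u$ in (19) gives $\sum_jK_j(Du)_j^2\le8\langle e,u\rangle$. By the Cauchy–Schwarz inequality,

$$\|Du\|_1^2\le8\Sigma\langle e,u\rangle.$$

Now $\langle e,u\rangle\le|e|^2$ in general, and $\langle e,u\rangle\le\|e'\|_\infty\|Du\|_1$ if $e=D^Te'$. Together with (20), these inequalities give both $\ell_1$ bounds.

*Step 4: the Euclidean bound.* Fix $j$ with $u_j^+>u_{j+1}^+$, where $u_{T+1}=0$. Define

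$$\tilde u_i:=\Big(\min_{i\le l\le j}u_l-u_{j+1}^+\Big)^+\quad(i\le j),\qquad\tilde u_i:=0\quad(i>j).$$

This vector is nonnegative and nondecreasing on $\{1,\dots,j\}$. It increases only where $u$ does, and $\tilde u_i\le u_i$ wherever $\tilde u_i>0$. It is therefore compatible. Since $(Du)_j\ge\tilde u_j=u_j^+-u_{j+1}^+$, inequality (19) gives

$$\langle e,\tilde u\rangle\ge\tfrac14|\tilde u|^2+\tfrac14K_j\tilde u_j^2.$$

Write $\tilde u$ as a nonnegative combination of the indicators of the intervals $[i,j]$. Summation by parts yields

$$\langle e,\tilde u\rangle\le\|e\|_{\rm sc}\sum_{i\le j}\tilde u_i\big(\sqrt{j-i+1}-\sqrt{j-i}\big)\le\sqrt I\,\|e\|_{\rm sc}\,|\tilde u|.$$

The last two displays imply

$$K_j(u_j^+-u_{j+1}^+)^2\le4I\|e\|_{\rm sc}^2.$$

If $u_j^+<u_{j+1}^+$, the same bound follows from the mirror-image test vector supported on $\{j+1,\dots,T\}$. Changing the signs of $u$ and $e$ gives the bound for the negative parts. Hence $K_j(Du)_j^2\le16I\|e\|_{\rm sc}^2$ for every $j$. Dividing by $K_j$, summing over $j$ and using (20) completes the proof. ■

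## 6. Concluding remarks

Under A.1–A.3, Theorems 4.1 and 5.1 determine the high-dimensional deterministic oracle complexity of saddle-point problems over a ball and a simplex. They do so up to logarithmic factors, for both orders of the players and for all $L_{xx},L_{xy}\ge\varepsilon$.

Three questions are not settled here. First, for two simplices the exponent lies between $2/3$ and $3/4$, and we do not know its value. Second, when $Y$ is a simplex, the lower bound covers methods restricted to Kullback–Leibler proximal steps, but the upper bound uses the changing weights $q$. We do not know whether a fixed Bregman distance suffices. Third, the resisting oracle of Section 5 does not apply to randomized methods.

## References

[1] R.I. Boț, E.R. Csetnek, and M. Sedlmayer, *An accelerated minimax algorithm for convex-concave saddle point problems with nonsmooth coupling function*, Comput. Optim. Appl. 86 (2023), pp. 925–966.

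[2] R.S. Burachik, C.A. Sagastizábal, and B.F. Svaiter, *ε-enlargements of maximal monotone operators: Theory and applications*, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Dordrecht, 1999, pp. 25–43.

[3] N. Doikov and Y. Nesterov, *Contracting proximal methods for smooth convex optimization*, SIAM J. Optim. 30 (2020), pp. 3146–3169.

[4] I. Fomin and A.V. Gasnikov, *Saddle-point problems with a low-dimensional block do not need accurate inner solves*, arXiv:2609.32441.

[5] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity 31 (2015), pp. 1–14.

[6] Y. He and R.D.C. Monteiro, *An accelerated HPE-type algorithm for a class of composite convex–concave saddle-point problems*, SIAM J. Optim. 26 (2016), pp. 29–56.

[7] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving zero-sum games with fewer matrix-vector products*, in Proc. IEEE FOCS, 2025.

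[8] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347.

[9] O. Kolossoski and R.D.C. Monteiro, *An accelerated non-Euclidean hybrid proximal extragradient-type algorithm for convex–concave saddle-point problems*, Optim. Methods Softw. 32 (2017), pp. 1244–1272.

[10] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990.

[11] Y.T. Lee, A. Sidford, and S.C. Wong, *A faster cutting plane method and its implications for combinatorial and convex optimization*, in Proc. IEEE FOCS, 2015.

[12] A. Nemirovski, *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex–concave saddle point problems*, SIAM J. Optim. 15 (2004), pp. 229–251.

[13] A. Nemirovski, S. Onn, and U.G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. 35 (2010), pp. 52–78.

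[14] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program. 103 (2005), pp. 127–152.

[16] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. 185 (2021), pp. 1–35.

[17] I. Podlipnova, I. Dorofeev, Y. Dorn, N.T. Nguyen, I. Fomin, and A. Gasnikov, *Optimal oracle complexity of saddle-point problems with nonlinear coupling*, arXiv:2612.50851.

[18] J. Spencer, *Balancing games*, J. Combin. Theory Ser. B 23 (1977), pp. 68–74.

[19] S.P. Tarasov, L.G. Khachiyan, and I.I. Erlikh, *The method of inscribed ellipsoids*, Soviet Math. Dokl. 37 (1988), pp. 226–230.

[20] P.M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Math. Program. 73 (1996), pp. 291–341.

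[21] W. Wu and C. Fang, *Randomized matvec lower bounds for simplex-based matrix games*, arXiv:2610.02095.
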